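\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Thresholds in the Number of Players for Approximate Equilibria of Congestion Games with Mixed Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a congestion game with mixed objectives, each player minimizes a weighted average of her total latency and her bottleneck cost. Feldotto, Leder and Skopalik showed that games with linear costs may have no approximate pure Nash equilibrium with a factor below $3$. We determine the best factor that can be guaranteed for $n$ players with arbitrary strategy spaces and linear costs with non-negative coefficients. It is $\Theta(n^{1/4})$ if all players use the same weight $\alpha\in(0,1)$, and $\Theta(n)$ if the weights may differ. For a common weight, the factor at which all approximate improvement sequences converge is $n^{1-1/\sqrt2\pm o(1)}$, so approximate potential functions cannot give the optimal existence bound. For a common weight and arbitrary non-negative, non-decreasing costs, both thresholds are $\Theta(\sqrt n)$.
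\end{abstract}

\section{Introduction}

The users of a shared network care about delay, which adds up along a route, and about bandwidth, which is determined by the worst link. Either objective alone leads to a well-behaved game: pure Nash equilibria exist in congestion games~\cite{RO73} and in bottleneck congestion games~\cite{BA07,HA09}. Feldotto, Leder and Skopalik~\cite{FLS16} combined the two in \emph{congestion games with mixed objectives} and found that equilibria may then fail to exist. This happens even if all cost functions are linear and all players weigh the two objectives in the same way.

They therefore turned to approximate equilibria. For players with a common preference value they obtained the factor $d$, the size of the largest strategy. Their lower bound is the constant $3$, for linear costs and players with opposite preferences. These results leave open whether a constant factor is always possible for linear costs. We show that it is not, even if the players agree on the objective, and we find the growth of the optimal factor in the number of players.

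\medskip
{\bf \noindent Our Contribution.}
We study two thresholds for games with $n$ players and arbitrary strategy spaces. The first is the least $\beta$ for which a $\beta$-approximate pure Nash equilibrium always exists. The second is the least $\beta$ for which every sequence of $\beta$-improvement steps is finite. For players with a common preference value $\alpha\in(0,1)$ we obtain the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
cost functions & existence & convergence\\ \hline
linear, non-negative coefficients & $\Theta(n^{1/4})$ & $n^{1-1/\sqrt2\pm o(1)}$\\
non-negative, non-decreasing & $\Theta(n^{1/2})$ & $\Theta(n^{1/2})$
\end{tabular}
\end{center}
The first row is our main result (Theorems~\ref{lower}, \ref{upper}, \ref{cycle} and~\ref{converge}). Since $1-1/\sqrt2\approx0.293$, the two thresholds differ by a polynomial factor. In particular, no approximate potential function yields the bound $O(n^{1/4})$. We instead run a modified dynamics that leaves $O(n^{1/4})$ players dissatisfied, and then treat these players in a single repair step.

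If the preference values may differ, the existence threshold for linear costs is $\Theta(n)$. The proof of the second row (Theorem~\ref{general}) also shows that the factor $d$ of~\cite{FLS16} for a common preference value can be lowered to $\sqrt{2d}$, but not to $o(\sqrt d)$.

Our linear games without approximate equilibria have superpolynomially many resources, and our upper bounds do not come with polynomial-time algorithms.

\medskip
{\bf \noindent Related Work.}
The bounds $3$ and $d$ are Theorems~9 and~10 of Feldotto et al.~\cite{FLS16}. To our knowledge, $3$ was the best published lower bound for linear costs. The same authors~\cite{FLS17} later considered players who aggregate one cost vector by individual $L_p$-norms, and gave tight bounds in terms of $d$. Their lower bound uses two players with different norms, whereas with linear costs two players always admit the factor $2$. Takazawa~\cite{TA24} extends the results of both papers on exact equilibria in matroid games to weighted and player-specific models.\\
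Hansknecht et al.~\cite{HK14} study approximate potential functions for weighted congestion games. Christodoulou et al.~\cite{CG23} ask our existence question for weighted games with general costs and show that the answer is $n$ up to a logarithmic factor.\\
We borrow several ideas. The game in Theorem~\ref{lower} is a form of matching pennies between two groups of players, a device that Azrieli and Shmaya~\cite{AS13} use for Lipschitz games. Bounding the potential of a set of players by their costs after their last moves is taken from Caragiannis et al.~\cite{CA11}. In Theorem~\ref{general}, the bound in terms of $d$ adapts the potential with squared costs from~\cite{FLS16}, and the example sets one large player against many small ones as in~\cite{CG23}.

\medskip
{\bf \noindent Preliminaries.}
A game has players $N=\{1,\dots,n\}$ and a finite set $R$ of resources. Player $i$ has a strategy space $\Sigma_i\subseteq 2^R$ and a preference value $\alpha_i\in[0,1]$. Resource $r$ has a latency function $\ell_r$ and a bottleneck function $e_r$, both non-negative and non-decreasing. In a state $S=(S_1,\dots,S_n)$, the load $n_r(S)$ is the number of players who use $r$. With
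\[
L_i(S)=\sum_{r\in S_i}\ell_r(n_r(S))\qquad\text{and}\qquad M_i(S)=\max_{r\in S_i}e_r(n_r(S)),
\]
the cost of player $i$ is $c_i(S)=\alpha_iL_i(S)+(1-\alpha_i)M_i(S)$. We put $d=\max_{i\in N,\,s\in\Sigma_i}|s|$. A cost function is \emph{linear} if it has the form $ax+a'$ with $a,a'\ge0$. In our constructions, every function that is not specified is zero.

A change of player $i$ to $s\in\Sigma_i$ is a \emph{$\beta$-improvement step} if $c_i(S)>\beta\, c_i(s,S_{-i})$. A state without such a step is a \emph{$\beta$-approximate pure Nash equilibrium ($\beta$-PNE)}. A \emph{$\beta$-approximate potential function} is a function of the state that decreases in every such step.

The players have \emph{pure preferences} if all $\alpha_i\in\{0,1\}$, and they are \emph{$\alpha$-uniform} if all $\alpha_i=\alpha$. For $\alpha$-uniform players we absorb $\alpha$ into $\ell_r$ and $1-\alpha$ into $e_r$, so that
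\[
c_i=L_i+M_i .
\]
Conversely, rescaling turns a game with these costs into an $\alpha$-uniform game for any given $\alpha\in(0,1)$.

In the upper bounds for linear $\alpha$-uniform games we make two more simplifications. First, we move the constant terms of the latencies to private resources, so that $\ell_r(x)=a_rx$ and $e_r(x)=b_rx+b_r'$. We identify strategies with their indicator vectors and write
\[
\ip xy=\sum_{r\in R}a_rx_ry_r,\qquad \|x\|^2=\ip xx,\qquad X_{-i}=\sum_{j\ne i}S_j .
\]
Then $c_i(s,S_{-i})=\|s\|^2+\ip{s}{X_{-i}}+\max_{r\in s}e_r(1+X_{-i,r})$.

Second, we assume $\|s\|>0$ for all strategies. This can be arranged by giving every player a private resource with a small latency $\eta>0$. A cycle of $\beta$-improvement steps survives for small $\eta$, and a state that is a $\beta$-PNE for arbitrarily small $\eta$ is also one for $\eta=0$.

Finally, expanding the square shows that any strategies $s_1,\dots,s_m$ satisfy
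\begin{equation}\label{order}
\|s_1+\dots+s_m\|^2\le2\sum_{j=1}^m\ip{s_j}{s_1+\dots+s_j}.
\end{equation}

\section{Existence of Approximate Pure Nash Equilibria}

With linear costs, a single player changes the cost of another one by a factor of at most $2$. A large lower bound therefore needs many players who act together. The following construction forces this in every state.

\begin{theorem}\label{lower}
Let $n\ge16$ and $\alpha\in(0,1)$. There are $n$-player congestion games with mixed objectives and linear cost functions
\begin{enumerate}
\item with $\alpha$-uniform players and no $\beta$-PNE for any $\beta\le n^{1/4}/4$, and
\item with pure preferences and no $\beta$-PNE for any $\beta\le n/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both games have the same structure, with parameters $k$, $g$ and $b$. There are $k$ \emph{hiders} and $g$ groups of $k$ \emph{seekers} each. Any remaining players get one private resource. Let $\Omega$ be a set of $gk+1$ places. Hider $i$ chooses a place $\omega_i\in\Omega$, and every seeker chooses a guess $y\in\Omega^k$ for the places of all hiders.

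For each hider $i$, group $h$ and place $\omega$ there is a resource $A_{i,h,\omega}$ with latency $x$. For each seeker $j$ and guess $y$ there is a resource $B_{j,y}$ with bottleneck cost $bx$. The strategies are
\begin{align*}
\text{hider $i$ at place $\omega$:}&\quad\{A_{i,h,\omega}\mid 1\le h\le g\}\cup\{B_{j,y}\mid j\text{ a seeker},\ y_i\ne\omega\},\\
\text{seeker $j$ of group $h$, guess $y$:}&\quad\{A_{i,h,y_i}\mid 1\le i\le k\}\cup\{B_{j,y}\}.
\end{align*}
A seeker with guess $y$ \emph{finds} hider $i$ if $y_i=\omega_i$, and \emph{misses} her otherwise. A hider who is found by $f$ seekers has latency $g+f$. She can reduce it to $g$, because there is a place that no seeker guesses for her. A seeker who misses $f$ hiders has bottleneck cost $b(1+f)$. She can reduce it to $b$ by guessing correctly.

In any state, at least half of the hider--seeker pairs are finds or at least half are misses. Hence some hider has latency at least $g(1+k/2)$, or some seeker has bottleneck cost at least $b(1+k/2)$.

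\begin{enumerate}
\item No load exceeds $k+1$. Thus the latency of a seeker is always at most $k(k+1)$, and the bottleneck cost of a hider is always at most $b(k+1)$. Put $b=k(k+1)$ and $g=b(k+1)$. After the deviations above, a seeker pays at most $2b$ and a hider at most $2g$. So in every state some player can improve by a factor of at least $(k+2)/4$. The game needs $k+k^2(k+1)^2\le(k+1)^4$ players. We take $k=\lfloor n^{1/4}\rfloor-1$, for which $k+2>n^{1/4}$.

\item Put $g=b=1$ and $k=\lfloor n/2\rfloor$. Hiders have preference value $1$ and seekers have preference value $0$. In every state some player can improve by a factor of at least $1+k/2>n/4$.\qedhere
\end{enumerate}
\end{proof}

The second bound has the right order. Let every player choose a strategy that would be optimal if she were alone. With linear costs, the other players raise her cost by a factor of at most $n$ and make no alternative cheaper. This state is an $n$-PNE for arbitrary preference values. The first bound has the right order as well.

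\begin{theorem}\label{upper}
Every congestion game with mixed objectives, linear cost functions and $n$ $\alpha$-uniform players has a $\beta$-PNE for $\beta=5000\lceil n^{1/4}\rceil$.
\end{theorem}

We have not optimized the constant. The proof uses a dynamics in which each player records the scale of her cost in a label. She ignores the latency caused by players with much smaller labels, and she evaluates alternatives in a way that is insensitive to the moves of a few other players.

Fix an integer $t\ge1$ and a real $\rho\ge1$. A \emph{label} is a number $2^k$ with $k\in\mathbb Z$. A \emph{labeled state} assigns to each player $i$ a strategy $S_i$ and a label $z_i$. We write $X_{-i}^{z}$, $X_{-i}^{\ge z}$ and $X_{-i}^{<z}$ for the sum of the strategies of the players $j\ne i$ with $z_j=z$, $z_j\ge z$ and $z_j<z$, respectively. With $x^+=\max\{x,0\}$, define
\begin{align*}
\pi_i(s)&=\|s\|^2+\frac1t\ip{s}{X_{-i}}+\max_{r\in s}e_r\bigl(1+(X_{-i,r}-t)^+\bigr),\\
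G_i&=\max_{r\in S_i}b_r\,(n_r(S)-2t)^+ .
\end{align*}
A pair of a strategy $s\in\Sigma_i$ and a label $z$ is \emph{admissible} for $i$ if
\begin{equation}\label{adm}
\pi_i(s)+\ip{s}{X_{-i}^z}\le z .
\end{equation}
In a \emph{$(t,\rho)$-step}, a player $i$ replaces $(S_i,z_i)$ by an admissible pair $(s,z)$, where at least one of the following holds before the step:
\[
\text{(A)}\ \ z<z_i,\qquad
\text{(B)}\ \ G_i>16tz,\qquad
\text{(C)}\ \ \ip{S_i}{X_{-i}^{\ge z/\rho}}>16tz .
\]
Note that $e_r(x)\le 2t\,e_r(1)+b_r(x-2t)^+$. Hence, if $\|S_i\|^2\le z$, if $e_r(1)\le z$ for all $r\in S_i$, and if both (B) and (C) fail for $z$, then
\begin{equation}\label{rest}
c_i(S)\le35tz+\ip{S_i}{X_{-i}^{<z/\rho}} .
\end{equation}

\begin{lemma}\label{acyclic}
Consider a linear $\alpha$-uniform game, and let $2\le p\le3$. If $n\le t^{p+1}$ and $\rho^{p-1}\le t^2$, then there is no cycle of $(t,\rho)$-steps.
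\end{lemma}

\begin{proof}
Suppose there is a cycle. Let $N_z$ be the number of its steps with new label $z$, and let $W=\sum_zN_zz^p>0$. Assign each step to the first of (A), (B), (C) that it satisfies, and split $W=W_A+W_B+W_C$ accordingly. We show
\[
W_A\le\tfrac14W,\qquad W_B\le\tfrac1{64}W,\qquad W_C\le\tfrac49W,
\]
which is a contradiction.

\emph{Steps of type (A).} Over the whole cycle, the old labels of the steps are a permutation of the new labels. A step of type (A) at least halves the label, so $W_A\le2^{-p}W\le W/4$.

\emph{Steps of type (B).} Consider any step, in which player $i$ chooses $(s,z)$. If $r\in s$ has load $x>2t$ after the step, then \eqref{adm} gives $b_r(x-t)\le z$. Thus $b_r\le z/t$ and $b_r(x-2t)\le z$. It follows that the new value of $G_i$ is at most $z$. It also follows that, if $G_j$ increases for some $j\ne i$, then it increases by at most $z/t$ and to at most $z$. So $G_j^p$ increases by at most $pz^p/t$.

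Writing $G_i$ for the value before the step, we see that $\sum_jG_j^p$ increases by at most
\[
(1+3n/t)z^p-G_i^p\le4t^pz^p-G_i^p .
\]
The changes along the cycle sum to zero. Hence $(16t)^pW_B\le4t^pW$, and $W_B\le W/64$.

\emph{Steps of type (C).} Repeat the cycle periodically in both directions of time. A \emph{stay} is the interval between two consecutive steps of the same player. During a stay $u$, this player has a fixed strategy $s_u$ and a fixed label. All families of stays below are periodic, and we count stays and pairs of stays modulo a common shift by the period.

Two stays \emph{overlap} if both are present in some state of the sequence. In particular, a stay overlaps itself. Let $\mathcal U$ be a family of stays with the same label $y$. If two distinct stays overlap, then the earlier one is present when the later one begins. Applying \eqref{adm} at the beginning of each stay, we obtain for the sum over ordered pairs
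\begin{equation}\label{overlap}
\sum_{u,u'\in\mathcal U\text{ overlapping}}\ip{s_u}{s_{u'}}\le2y|\mathcal U| .
\end{equation}
Write $u\to v$ if $v$ begins during $u$ and ends after $u$. For a second family $\mathcal V$ with the common label $\theta$, we claim that
\begin{equation}\label{cross}
\sum_{u\in\mathcal U,\ v\in\mathcal V,\ u\to v}\ip{s_u}{s_v}\le2\sqrt{y|\mathcal U|\cdot\theta|\mathcal V|}.
\end{equation}

To prove this, fix a resource $r$. Let $\mathcal U_r$ and $\mathcal V_r$ consist of the stays in $\mathcal U$ and $\mathcal V$ that use $r$. Let $\mathcal E_r$ be the edge set of the bipartite graph that the relation $\to$ defines between them. For a stay $u$ on either side, let $D_r(u)$ be the number of stays on the same side that overlap $u$.

All neighbors of $v\in\mathcal V_r$ are present when $v$ begins, and all neighbors of $u\in\mathcal U_r$ are present when $u$ ends. So every edge $uv$ satisfies $\deg v\le D_r(u)$ and $\deg u\le D_r(v)$. By the Cauchy--Schwarz inequality,
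\[
|\mathcal E_r|^2\le\Bigl(\sum_{uv\in\mathcal E_r}\frac{\deg v}{\deg u}\Bigr)\Bigl(\sum_{uv\in\mathcal E_r}\frac{\deg u}{\deg v}\Bigr)
\le\Bigl(\sum_{u\in\mathcal U_r}D_r(u)\Bigr)\Bigl(\sum_{v\in\mathcal V_r}D_r(v)\Bigr).
\]
The left-hand side of \eqref{cross} is $\sum_ra_r|\mathcal E_r|$, and that of \eqref{overlap} is $\sum_ra_r\sum_{u\in\mathcal U_r}D_r(u)$. A second application of Cauchy--Schwarz, now over $r$, proves \eqref{cross}.

Let $K_z$ be the number of steps of type (C) with new label $z$. Each of them ends a stay $u$ with a label $y\le z$, since it is not of type (A). Let $K_{z,y}$ count those with a given $y$. The players who have not moved since $u$ began contribute at most $ty\le tz$ to the left-hand side of (C), by \eqref{adm}. The remaining contribution comes from stays $v$ with $u\to v$ and a label $\theta\ge z/\rho$. By \eqref{cross},
\[
15tzK_z\le\sum_{y\le z}\ \sum_{\theta\ge z/\rho}2\sqrt{yK_{z,y}\cdot\theta N_\theta}
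\le2\sqrt{2zK_z}\sum_{\theta\ge z/\rho}\sqrt{\theta N_\theta},
\]
where the last inequality uses Cauchy--Schwarz and $\sum_{y\le z}y=2z$. Put $q=(p-1)/2\ge1/2$. As $\rho^q\le t$, we get
\[
\sqrt{K_zz^p}\le\frac{2\sqrt2}{15}\sum_{\theta\ge z/\rho}\Bigl(\frac{z}{\rho\theta}\Bigr)^q\sqrt{N_\theta\theta^p}.
\]
The sum is a convolution over the exponents of the labels. Its kernel has total weight at most $\sum_{k\ge0}2^{-k/2}=2+\sqrt2$. Young's inequality $\|f*g\|_2\le\|f\|_1\|g\|_2$ and $2\sqrt2(2+\sqrt2)<10$ give $W_C\le(10/15)^2W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $t=\rho=\lceil n^{1/4}\rceil$ and $p=3$. We first run the dynamics, then show that it leaves few players with a high cost, and finally repair the state.

\emph{Running the dynamics.} Start in any state, with a common label that exceeds every cost in the game. Perform $(t,t)$-steps as long as possible. Only finitely many labels can occur: \eqref{adm} bounds them from below, and (A), (B) and (C) bound them from above. By Lemma~\ref{acyclic} we reach a labeled state $S$ without a $(t,t)$-step. From now on, $z_i$, $X_{-i}$ and $\pi_i$ refer to this state.

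By \eqref{adm} at the last step of player $i$, or by the choice of the initial label if she never moved, we have $\|S_i\|^2\le z_i$ and $e_r(1)\le z_i$ for all $r\in S_i$. Ordering the players by their last steps and using \eqref{order}, we obtain in the same way
\begin{equation}\label{class}
\Bigl\|\sum_{j\in T}S_j\Bigr\|^2\le2y|T|\qquad\text{for every set $T$ of players with label $y$.}
\end{equation}
Let $z_i^*$ be the least label that occurs in an admissible pair for $i$, and let $w_i=z_i^*/2$. By minimality,
\begin{equation}\label{cert}
\pi_i(s)+\ip{s}{X_{-i}^{w_i}}>w_i\qquad\text{for all }s\in\Sigma_i .
\end{equation}
Since no step is possible, (A), (B) and (C) all fail for $z=z_i^*$. In particular $z_i\le z_i^*$, and \eqref{rest} applies. Define
\[
I_0=\bigl\{i\in N\bigm|\ip{S_i}{X_{-i}^{<z_i^*/t}}>15tz_i^*\bigr\}.
\]
Then
\begin{equation}\label{good}
c_i(S)\le50tz_i^*\qquad\text{for all }i\notin I_0 .
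\end{equation}

\emph{The set $I_0$ is small.} Let $K_z$ be the number of players in $I_0$ with $z_i^*=z$, and let $K_{z,y}$ count those among them with label $y\le z$. Let $N_\theta$ be the number of all players with label $\theta$. Cauchy--Schwarz and \eqref{class} give
\[
15tzK_z\le\sum_{y\le z}\ \sum_{\theta<z/t}\sqrt{2yK_{z,y}}\sqrt{2\theta N_\theta}
\le2\sqrt{2zK_z}\sum_{\theta<z/t}\sqrt{\theta N_\theta},
\]
and therefore
\[
\sqrt{K_z}\le\frac{2\sqrt2}{15\,t^{3/2}}\sum_{\theta<z/t}\Bigl(\frac{t\theta}{z}\Bigr)^{1/2}\sqrt{N_\theta}.
\]
The kernel again has total weight at most $2+\sqrt2$. By Young's inequality,
\[
|I_0|\le\frac49\cdot\frac n{t^3}\le\frac t2 .
\]

\emph{Repairing the state.} When the players in $I_0$ leave their strategies, other players may gain cheap alternatives. We select these players all at once. Consider a set $I_1\subseteq N\setminus I_0$ and new strategies $s_i\in\Sigma_i$ for $i\in I_1$. For a label $w$, let $I_1^w=\{i\in I_1\mid w_i=w\}$. Let $Y^w$ be the sum of the strategies $S_j$ of the players $j\notin I_0\cup I_1$ with $z_j=w$. Put $E=\sum_wE_w$, where
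\[
E_w=\frac1w\Bigl(\sum_{i\in I_1^w}\bigl(\pi_i(s_i)+\ip{s_i}{Y^w}\bigr)+\sum_{i,j\in I_1^w,\ i<j}\ip{s_i}{s_j}\Bigr).
\]
Choose $I_1$ and the $s_i$ to minimize $E-|I_1|/16$. Comparison with $I_1=\emptyset$ shows that $E\le|I_1|/16$.

We claim that $|I_1|\le|I_0|$. Let $m_w$ be the number of players $j\in I_0\cup I_1$ with $z_j=w$, and let $Z^w$ be the sum of their old strategies $S_j$. By \eqref{class}, $\|Z^w\|^2\le2wm_w$. Since $\pi_i(s_i)\ge\|s_i\|^2$, we also have $\|\sum_{i\in I_1^w}s_i\|^2\le2wE_w$. Now apply \eqref{cert} to $s_i$, use $X_{-i}^{w}\le Y^w+Z^w$, divide by $w_i$, and sum over $i\in I_1$:
\begin{align*}
|I_1|&\le E+\sum_w\frac1w\Bigl\langle\sum_{i\in I_1^w}s_i,\,Z^w\Bigr\rangle
\le E+2\sum_w\sqrt{E_wm_w}\\
&\le E+2\sqrt{E\,(|I_0|+|I_1|)} .
\end{align*}
If $|I_1|>|I_0|$, the last expression is at most $(1/16+1/\sqrt2)|I_1|<|I_1|$. This proves the claim.

Let $S'$ be the state in which each $i\in I_0$ plays a minimizer of $\pi_i$, each $i\in I_1$ plays $s_i$, and everybody else keeps her strategy. At most $t$ players change, so every coordinate of every $X_{-i}$ changes by at most $t$. Together with $e_r(\gamma x)\le\gamma e_r(x)$ for $\gamma\ge1$, this gives for all $i\in N$ and $s\in\Sigma_i$
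\begin{equation}\label{robust}
\tfrac12\pi_i(s)\le c_i(s,S'_{-i})\le(2t+1)\pi_i(s)\le3t\,\pi_i(s).
\end{equation}
For $i\notin I_0$, let $Q_i$ be the sum of the strategies $S_j'$ of all $j\ne i$ who either belong to $I_1^{w_i}$, or lie outside $I_0\cup I_1$ and have label $w_i$. Put $q_i(s)=\pi_i(s)+\ip{s}{Q_i}$. By \eqref{robust}, $q_i(s)\le3c_i(s,S'_{-i})$.

It remains to compare $c_i(S')$ with the cost $c=c_i(s,S'_{-i})$ of an arbitrary deviation.
\begin{enumerate}
\item If $i\in I_0$, then $c_i(S')\le3t\,\pi_i(S_i')\le3t\,\pi_i(s)\le6tc$.

\item If $i\in I_1$, then replacing $s_i$ by $s$ changes $E$ by $(q_i(s)-q_i(s_i))/w_i$, which is non-negative by minimality. Hence $c_i(S')\le3t\,q_i(s_i)\le3t\,q_i(s)\le9tc$.

\item If $i\notin I_0\cup I_1$, consider adding $i$ to $I_1$ with the strategy $s$. The new terms of $E$ add up to $q_i(s)/w_i$, and no old term grows. By minimality, $q_i(s)\ge w_i/16$, and so $c\ge z_i^*/96$. On the other hand, \eqref{good} gives
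\[
c_i(S')\le c_i(S)+t\|S_i\|^2+t\max_{r\in S_i}b_r\le52tz_i^*\le4992\,tc .
\]
\end{enumerate}
Thus $S'$ is a $5000t$-PNE.
\end{proof}

\section{Convergence}

We now ask for which $\beta$ the players reach a $\beta$-PNE by arbitrary $\beta$-improvement steps. The game of Theorem~\ref{lower} has only two scales of cost. An improvement sequence can exploit many scales, because a few expensive moves enable many cheap ones, whose effects can be collected over time.

\begin{theorem}\label{cycle}
Let $\alpha\in(0,1)$ and $\varepsilon>0$. For all sufficiently large $n$, there is a congestion game with mixed objectives, linear cost functions and $n$ $\alpha$-uniform players that has a cycle of $\beta$-improvement steps with $\beta\ge n^{1-1/\sqrt2-\varepsilon}$. In particular, this game has no $\beta$-approximate potential function.
\end{theorem}

\begin{proof}
Choose integers $\lambda\ge1$ and $\tau\ge3$, and put
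\[
\kappa=\lceil\sqrt2\lambda\rceil,\qquad K=\kappa+\lambda,\qquad t=\tau^\lambda,\qquad m=\tau^{\kappa+2\lambda}.
\]
These numbers satisfy
\begin{equation}\label{balance}
(m/t^2)^\lambda=t^\kappa\qquad\text{and}\qquad m^\lambda\ \text{ divides }\ (m/t)^\kappa .
\end{equation}
Indeed, the second statement says $\lambda(\kappa+2\lambda)\le\kappa(\kappa+\lambda)$, which is $2\lambda^2\le\kappa^2$.

\emph{The game.} There are $K$ populations $P_1,\dots,P_K$ of $m$ players each, and we write $P_0=P_K$. Each population is divided into $m/t$ numbered teams of $t$ players. Define scales by $\sigma_0=1$ and
\[
\sigma_h=\sigma_{h-1}/t\quad(1\le h\le\kappa),\qquad\sigma_h=\sigma_{h-1}\,m/t^2\quad(\kappa<h\le K).
\]
By \eqref{balance}, $\sigma_K=\sigma_0$.

Every player owns $m+1$ \emph{sites}, which are pairwise disjoint sets of resources. For $1\le h\le K$, a strategy of a player in $P_{h-1}$ is the union of one of her own sites and an \emph{attack} on $P_h$. The sites of $P_h$ and the attacks on $P_h$ are as follows.
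\begin{itemize}
\item If $h\le\kappa$, a site is one resource with bottleneck cost $\sigma_hx$. An attack consists of one site of every player in $P_h$.
\item If $h>\kappa$, a site consists of $m/t$ numbered resources, each with latency $\sigma_{h-1}x/t$. An attack selects one site of one player in $P_h$, and consists of the resource in it that has the number of the attacker's team.
\end{itemize}
In both cases, a site of a player in $P_h$ costs $\sigma_hx$ when all its resources have load $x$. An attack on $P_h$ costs at most $\sigma_{h-1}(t+1)/t\le2\sigma_{h-1}$ when all its resources have load at most $t+1$.

\emph{The sequence.} The players of each population take turns in a fixed cyclic order. When a player of $P_{h-1}$ \emph{moves}, she chooses one of her sites that no other player touches. Such a site exists, since each of her $m$ possible attackers touches at most one. If $h\le\kappa$, she attacks the current sites of all players in $P_h$. If $h>\kappa$, she attacks the current site of the player of $P_h$ whose turn is next.

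For $0\le h\le\kappa$, the procedure $\mathrm{Run}(h)$ lets the next player of $P_h$ move and then, if $h<\kappa$, calls $\mathrm{Run}(h+1)$ exactly $m/t$ times. In addition, for $\kappa<h<K$, the next player of $P_h$ moves immediately after every $m$-th move of $P_{h-1}$. We start in any state and repeat $\mathrm{Run}(0)$ forever. Consider the sequence from a time at which every player has moved.

Let $1\le h\le\kappa$. Between two consecutive moves of a player $i\in P_h$ there are exactly $t$ moves of $P_{h-1}$. They are made by distinct players, and all of them attack the current site of $i$. Thus this site has load at most $t+1$ while $i$ uses it, and exactly $t+1$ when she leaves it.

Let $\kappa<h\le K$. A resource in a site of $P_h$ is available only to its owner and one team, so its load is at most $t+1$. Between two consecutive moves of the population $P_h$ there are at least $m$ moves of $P_{h-1}$. For $h<K$ this holds by definition. For $h=K$, each call of $\mathrm{Run}(0)$ causes $(m/t)^\kappa$ moves of $P_\kappa$, and hence $(m/t)^\kappa/m^{\lambda-1}\ge m$ moves of $P_{K-1}$, by \eqref{balance}. So when a player of $P_h$ moves, all of $P_{h-1}$ is attacking her site, and each of its resources has load $t+1$.

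In both cases, a player of $P_h$ pays at least $(t+1)\sigma_h$ before her move. Afterwards she pays $\sigma_h$ for her site and at most $2\sigma_h$ for her attack. Every move is therefore a $(t/3)$-improvement step. As the game is finite, the sequence contains a cycle.

The game has $Kt^{2+\kappa/\lambda}$ players. Since $1/(2+\sqrt2)=1-1/\sqrt2$, we can fix $\lambda$ with $1/(2+\kappa/\lambda)>1-1/\sqrt2-\varepsilon$. Take the largest $\tau$ with $Km\le n$, and add players with private resources. Then $t/3=\Omega(n^{1/(2+\kappa/\lambda)})$, which proves the theorem.
\end{proof}

The two conditions in \eqref{balance} balance the scale and the number of moves around the cycle, and together they produce the exponent. Lemma~\ref{acyclic}, with a different choice of $p$, shows that no game does better.

\begin{theorem}\label{converge}
In a congestion game with mixed objectives, linear cost functions and $n$ $\alpha$-uniform players, every sequence of $\beta$-improvement steps is finite for $\beta=144\lceil n^{1-1/\sqrt2}\rceil$.
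\end{theorem}

\begin{proof}
Let $t=\lceil n^{1/(2+\sqrt2)}\rceil$, $p=1+\sqrt2$ and $\rho=t^{\sqrt2}$. Then $\rho^{p-1}=t^2$ and $n\le t^{p+1}=t^2\rho$.

Suppose there is a cycle of $144t$-improvement steps, and repeat it periodically. After a step that gives the moving player the cost $c$, we assign her the label $z$ with $2c\le z<4c$. Her new pair is admissible, since each of the two terms in \eqref{adm} is at most $c$. Players who never move receive a fixed label larger than all these labels. By Lemma~\ref{acyclic}, some step satisfies none of (A), (B), (C).

Let this step be made by player $i$ in state $S$, with new cost $c$ and new label $z$. Since $z_i\le z$, inequality \eqref{rest} applies. Every player with a label below $z/\rho$ moves in the cycle, and her cost after her last step was at most half her label. Ordering these players by their last steps, we get from \eqref{order}
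\[
\|X_{-i}^{<z/\rho}\|^2\le nz/\rho\le t^2z .
\]
As $\|S_i\|^2\le z$, the last term in \eqref{rest} is at most $tz$. Hence $c_i(S)\le36tz<144tc$, a contradiction.
\end{proof}

\section{General Cost Functions}

Without linearity, the two thresholds have the same order. The following theorem also determines, up to a constant factor, how far the bound $d$ of~\cite{FLS16} for $\alpha$-uniform players can be improved.

\begin{theorem}\label{general}
Consider congestion games with mixed objectives, $\alpha$-uniform players and non-negative, non-decreasing cost functions.
\begin{enumerate}
\item For all $n\ge3$ and $\alpha\in(0,1)$, there is an $n$-player game with $d=2(n-1)$ that has no $\beta$-PNE for any $\beta<\sqrt{n-1}$.
\item Every game has a $\beta$-approximate potential function, and hence a $\beta$-PNE, for $\beta=\sqrt{2\min\{n,d\}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
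\item A center and $n-1$ leaves each choose a bit. For every leaf $j$ and all bits $x,y$ there is a resource $r_{j,x,y}$. The center uses it if her bit is $x$, and leaf $j$ uses it if her bit is $y$. All resources are free at load $1$. At higher loads, $r_{j,x,y}$ has latency $1$ if $x=y$, and bottleneck cost $\sqrt{n-1}$ if $x\ne y$.

A leaf who disagrees with the center can lower her cost from $\sqrt{n-1}$ to $1$. If all leaves agree with the center, the center can lower her cost from $n-1$ to $\sqrt{n-1}$.

\item For each $\nu\in\{n,d\}$ we give a function $\Phi$, defined also when a player is absent, such that
\begin{equation}\label{marginal}
\frac{L_i(S)^2+M_i(S)^2}{\nu}\le\Phi(S)-\Phi(S_{-i})\le L_i(S)^2+M_i(S)^2 .
\end{equation}
The middle term then lies between $c_i(S)^2/(2\nu)$ and $c_i(S)^2$. So $\Phi$ decreases in every $\sqrt{2\nu}$-improvement step.

For $\nu=d$, take $\Phi(S)=\sum_r\sum_{x=1}^{n_r(S)}\bigl(\ell_r(x)^2+e_r(x)^2/d\bigr)$. Then \eqref{marginal} follows from $|S_i|\le d$.

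For $\nu=n$, consider an ordering of the players who are present. Let $y_j$ be the latency that $j$ would have if only she and her predecessors were present. Let $Y(S)$ be the minimum of $\sum_jy_j^2$ over all orderings, and put $\Phi(S)=Y(S)+\frac1n\sum_jM_j(S)^2$.

Appending $i$ to an optimal ordering for $S_{-i}$ shows that $Y(S)\le Y(S_{-i})+L_i(S)^2$. When $i$ is added, every other $M_j$ stays the same or rises to at most $M_i(S)$. This gives the upper bound in \eqref{marginal}.

For the lower bound, delete $i$ from an optimal ordering for $S$. Each $y_j$ drops by some $\delta_j\in[0,y_j]$, where $\delta_i=y_i$. In every ordering, $\sum_jy_j$ is Rosenthal's potential $\sum_r\sum_{x=1}^{n_r(S)}\ell_r(x)$, so $\sum_j\delta_j=L_i(S)$. Hence
\[
Y(S)-Y(S_{-i})\ge\sum_j\bigl(y_j^2-(y_j-\delta_j)^2\bigr)\ge\sum_j\delta_j^2\ge L_i(S)^2/n .
\]
Deleting $i$ also removes the term $M_i(S)^2/n$ and raises no other $M_j$.\qedhere
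\end{enumerate}
\end{proof}

\section{Conclusions}

Mixing latency and bottleneck costs can force an approximation factor that is polynomial in the number of players, even if the costs are linear and all players share one preference value. In this case we found the exponent $1/4$ for existence and the exponent $1-1/\sqrt2$ for convergence. It remains open whether the factor $n^{o(1)}$ in the convergence threshold can be removed, and what the two exponents are for polynomials of higher degree. It would also be interesting to determine the existence threshold for linear costs when the strategies are paths in a network of polynomial size.

\begin{thebibliography}{10}

\bibitem{AS13}
Azrieli, Y., Shmaya, E.: Lipschitz games. Mathematics of Operations Research 38(2), 350--357 (2013)

\bibitem{BA07}
Banner, R., Orda, A.: Bottleneck routing games in communication networks. IEEE Journal on Selected Areas in Communications 25(6), 1173--1179 (2007)

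\bibitem{CA11}
Caragiannis, I., Fanelli, A., Gravin, N., Skopalik, A.: Efficient computation of approximate pure Nash equilibria in congestion games. In: FOCS 2011, pp. 532--541 (2011)

\bibitem{CG23}
Christodoulou, G., Gairing, M., Giannakopoulos, Y., Po\c{c}as, D., Waldmann, C.: Existence and complexity of approximate equilibria in weighted congestion games. Mathematics of Operations Research 48(1) (2023). arXiv:2002.07466

\bibitem{FLS16}
Feldotto, M., Leder, L., Skopalik, A.: Congestion games with mixed objectives. In: COCOA 2016, pp. 655--669. Springer (2016). Journal version: Journal of Combinatorial Optimization 36(4) (2018). Theorem numbers refer to arXiv:1607.05143

\bibitem{FLS17}
Feldotto, M., Leder, L., Skopalik, A.: Congestion games with complementarities. In: CIAC 2017. Springer (2017). arXiv:1701.07304

\bibitem{HK14}
Hansknecht, C., Klimm, M., Skopalik, A.: Approximate pure Nash equilibria in weighted congestion games. In: APPROX/RANDOM 2014. LIPIcs, vol.~28, pp. 242--257 (2014)

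\bibitem{HA09}
Harks, T., Klimm, M., M\"ohring, R.H.: Strong Nash equilibria in games with the lexicographical improvement property. In: WINE 2009. LNCS, vol. 5929, pp. 463--470. Springer (2009)

\bibitem{RO73}
Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2(1), 65--67 (1973)

\bibitem{TA24}
Takazawa, K.: Pure Nash equilibria in weighted congestion games with complementarities and beyond. arXiv:2401.03861 (2024)

\end{thebibliography}

\end{document}
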